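# Reused Directions: Tight Lower Bounds for Double Variance Reduction in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZPDVR method of Di et al. (2024) measures each variance reduction snapshot in one Gaussian direction and compensates with a running gradient estimate. It is reported to minimize strongly convex composite finite sums with $O(d(n+\kappa)\log\frac1\epsilon)$ function values. We show that this guarantee is false, and that neither tuning nor a better averaging rule restores it.

Our main result covers every quadratic finite sum, $b$ directions per snapshot, and every rule that updates the gradient estimate along the snapshot directions, even a rule that knows the objective. The iterates diverge in mean square once an effective dimension of the Hessian, determined by the step size and the epoch length, reaches $36b$. This threshold is sharp up to a constant on every quadratic. Consequently, these methods need $\Omega(nd\kappa\log\frac1\epsilon)$ function values unless $b=\Omega(d)$.

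We prove a matching upper bound for ZPDVR with a smaller step. We also show that a recursive method outside the class attains the originally reported complexity with one direction per full pass.

## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}
$$

Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\psi:\mathbb R^d\to\mathbb R$ is convex with a known proximal map. A query returns one value $f_i(x)$.

Zeroth-order (ZO) methods for (1) face noise from two sources, the sampled component and the sampled direction. SVRG removes both if its snapshot gradient is computed from all $d$ partial derivatives. Di et al. (2024) proposed ZPDVR to avoid that computation. It measures each snapshot in a single direction and keeps a vector $h$, which we call the *tracker*, to accumulate the measurements. Its reported complexity, $O(d(n+\kappa)\log\frac1\epsilon)$, continues to serve as a benchmark (Zhang and Tang, 2026; 2027).

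We determine what this design can achieve. The difficulty is that the snapshot direction is saved and reused. With step size $\eta$ and refresh probability $p$, one error pushes the iterate the same way for about $1/p$ steps. It therefore acts with step size $\gamma=\eta/p$. For a Hessian $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, stability turns out to depend on

$$
d_{\rm eff}(\gamma)=\sum_{j=1}^d\frac{\gamma\lambda_j}{1+\gamma\lambda_j},
$$

which counts the eigendirections that relax within one epoch.

**Table 1.** Worst-case number of queries, with logarithmic factors omitted.

| Method | Queries | Memory |
|---|---|---|
| SEGA (Hanzely et al., 2018) | $O(nd\kappa)$ | $O(d)$ |
| Two-point ZIVR (Zhang and Tang, 2026) | $O(d(n+\kappa))$ | $O(nd)$ |
| ZPDVR as reported (refuted in Proposition 3.3) | $O(d(n+\kappa))$ | $O(d)$ |
| Any tracker, $b\le d/144$ (Corollary 4.5) | $\Omega(nd\kappa)$ | unrestricted |
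| ZPDVR, best tuning, $d\ge144$ (Corollary 4.5, Theorem 5.2) | $\Theta(nd\kappa)$ | $O(d)$ |
| Algorithm 2 (Theorem 5.3) | $O(d(n+\kappa))$ | $O(d)$ |

Our contributions are the following.

- **A lower bound for every tracker and every quadratic.** With $b$ directions per snapshot, mean-square stability requires $d_{\rm eff}(\eta/p)<36b$. For $b\le d/144$, the cost is therefore $\Omega\big(n\sum_{j>72b}\frac{\lambda_j}{\lambda_d}\log\frac1\epsilon\big)$, even if the parameters are tuned to the instance. In the worst case, this is the cost of gradient descent with all $nd$ finite differences at every step.
- **Counterexamples to the published guarantee.** It fails on $f_i(x)=\frac12\|x\|^2$ for every $d$ and every $n\ge105$. When $n=d$ is large, the iterates are almost surely unbounded.
- **Matching upper bounds.** The stability threshold is sharp up to a constant on each quadratic. ZPDVR with a smaller step attains the worst-case lower bound on all of (1).

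The lower bound concerns a class of algorithms with constant $\eta$ and $p$. As Table 1 shows, it cannot hold for all algorithms.

**Notation.** We write $x^*$ for the minimizer, and set $\kappa=L/\mu$, $q=1-p$, $\gamma=\eta/p$, $\rho=1/(d+2)$ and $T(t)=\sum_{j>t}\lambda_j$. A method *reaches accuracy $\epsilon$ at iteration $K$* if $\mathbb E\|x_k-x^*\|^2\le\epsilon$ for all $k\ge K$. Its cost is the expected number of queries in the first $K$ iterations. The finite-difference radius is $v>0$. The term $O(v^2)$ hides a constant independent of $k$ and $v$. Since values are exact, this term can be made small at no cost.

## 2. Related Work

**Variance Reduction.** ZPDVR combines loopless SVRG (Johnson and Zhang, 2013; Kovalev et al., 2020) with the tracker of SEGA (Hanzely et al., 2018). SEGA draws a new sketch at every step, so its estimator is conditionally unbiased. Our Algorithm 2 uses the recursive estimator of SARAH (Nguyen et al., 2017) and PAGE (Li et al., 2021). Its analysis borrows SARAH's decreasing-norm argument for convex components; see also Condat and Richtárik (2025).

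**Zeroth-order Variance Reduction.** S. Liu et al. (2018) and L. Liu et al. (2018) give upper bounds for snapshots built from random directions. Gautam et al. (2024) use a shared random direction for language model fine-tuning. Ji et al. (2019) and Chen et al. (2020) use coordinate snapshots. Zhang and Tang (2026; 2027) store componentwise information and obtain $\tilde O(d(n+\kappa))$ and $\tilde O(d(n+\sqrt{n\kappa}))$ queries. Our counterexamples do not apply to these coordinate and componentwise methods.

**Stability and Lower Bounds.** The closest results concern methods that draw fresh directions at every step. Song et al. (2026) characterize the mean-square stability of such methods on quadratics. Guillaume and Chhor (2026) prove a lower bound for constant-step mini-batch ZO-SGD. We know of no earlier lower bound for reused directions, or of one that is uniform over trackers. Wu et al. (2026) address the different question of oracle lower bounds for a single function.

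An arbitrary tracker has no closed covariance recursion, so we use an increasing Lyapunov function, in the manner of Chetaev's instability theorem. The function $d_{\rm eff}$ is familiar from ridge regression (Caponnetto and De Vito, 2007) and from sketch-and-project methods (Dereziński and Rebrova, 2024).

## 3. Methodology

We first define the class of methods and then isolate the effect of the saved direction. All proofs are in Appendix B.

### 3.1 Snapshot Methods with a Tracker

Let $\hat\nabla f_i(x,u)=\frac{f_i(x+vu)-f_i(x)}{v}u$, and let $\hat\nabla f$ be its average over $i$.

> **Algorithm 1: Snapshot method with $b$ directions**
>
> **Input:** $x_0=w_0$, $h_0$, $\eta>0$, $p\in(0,1]$. For $k=0,1,\dots$:
>
> 1. If $k=0$ or the last coin was heads, start an epoch. Draw independent $u^1,\dots,u^{2b}\sim\mathcal N(0,I)$ and save
> $$\tilde g=h_k+\frac1b\sum_{l=1}^b\big(\hat\nabla f(w_k,u^l)-u^lu^{l\top}h_k\big).$$
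> 2. Draw a uniform index $i$ and $u_k\sim\mathcal N(0,I)$. Set
> $$g_k=\hat\nabla f_i(x_k,u_k)-\hat\nabla f_i(w_k,u_k)+\tilde g,\qquad x_{k+1}=\operatorname{prox}_{\eta\psi}(x_k-\eta g_k).$$
> 3. Toss a coin with heads probability $p$. On tails, keep $w$ and $h$. On heads, set $w_{k+1}=x_k$ and choose
> $$h_{k+1}\in h_k+\operatorname{span}\{u^1,\dots,u^{2b}\}.$$

The choice in step 3 may be any measurable function of the instance and of the randomness drawn so far, provided that $\mathbb E\|h_k\|^2<\infty$ for each $k$. It is not charged any queries. ZPDVR is the case $b=1$ with

$$
h_{k+1}=h_k+\rho\big(\hat\nabla f(x_k,u^1)-u^1u^{1\top}h_k\big).\tag{2}
$$

We read the test $w_k\ne w_{k-1}$ in its pseudocode as "the last coin was heads".

**Remark 3.1.** The class contains the natural attempts to improve (2). One may change or adapt the weight, use an exact projection, measure at $w_k$ instead of $x_k$, or update along the independent directions $u^{b+1},\dots,u^{2b}$. Our lower bound also holds if the difference in step 2 is mini-batched or replaced by $\nabla f(x_k)-\nabla f(w_k)$.

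### 3.2 The Effect of the Saved Direction

Subtract $\langle\nabla f(x^*),\cdot\rangle$ from each $f_i$, add it to $\psi$, and subtract $\nabla f(x^*)$ from $h$. This leaves the iterates unchanged. After a translation, we may therefore assume in all calculations that $x^*=0$ and $\nabla f(0)=0$.

A *quadratic instance* has quadratic $f_i$, with Hessians $H_i$ averaging to $H$, and affine $\psi$. Let $M=\frac1b\sum_{l\le b}u^lu^{l\top}$, and let $P$ be the orthogonal projector onto the span of all $2b$ directions. On a quadratic instance,

$$
x_{k+1}=x_k-\eta\big(Hx_k+(M-I)(Hw_k-h_k)+\nu_k+\omega\big),\tag{3}
$$

where

$$
\nu_k=(u_ku_k^\top H_i-H)(x_k-w_k),\qquad\omega=\frac{v}{2b}\sum_{l\le b}(u^{l\top}Hu^l)u^l.
$$

The saved directions are independent of $(w_k,h_k)$. With $R=I-\eta H$, it follows that

$$
\mathbb Ex_k=R^kx_0.\tag{4}
$$

They are not independent of $x_k$. The next lemma removes all other noise.

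**Lemma 3.2.** *Let bars denote conditional expectations given all coins and the matrices $u^lu^{l\top}$ of all epochs. At the start of an epoch, write $s=H\bar x$, $y=H\bar w$, $h=\bar h$, $e=y-h$ and $\xi=(M-I)e$. If the epoch has length $m$, the next epoch starts from*

$$
s^+=R^m(s+\xi)-\xi,\qquad y^+=R^{m-1}(s+\xi)-\xi,\qquad(I-P)h^+=(I-P)h.\tag{5}
$$

*The triple $(s,y,h)$ is determined by earlier epochs. Given those epochs, $m$ is geometric with parameter $p$, and $(M,P)$ is a fresh draw independent of $m$.*

For the particular tracker (2), first moments already reveal an instability.

**Proposition 3.3.** *Let $f_i(x)=\frac12\|x\|^2$, $\psi=0$, $d\ge1$ and $n\ge105$. Run ZPDVR with its published parameters $p=1/n$ and $\eta=1/(40d+63)$, from $x_0=0$ and $h_0\ne0$. For every $v>0$, $\|\mathbb Eh_k\|$ grows exponentially.*

**Remark 3.4.** Theorem 4.6 and Corollary 4.7 of Di et al. (2024) imply that $\mathbb E\|h_k\|^2$ stays bounded, so both are false. Their Lemma 3.5 averages over the saved direction with $x_k$ held fixed, although $x_k$ depends on that direction after the first step of an epoch.

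The failure persists for $\psi=\lambda\|x\|_1$ with small $\lambda>0$. The claimed bound does not depend on $\lambda$, each iterate is continuous in $\lambda$, and Fatou's lemma applies.

In high dimension, the instability occurs on almost every run.

**Theorem 3.5.** *Take the instance and parameters of Proposition 3.3, with $n=d$ larger than an absolute constant. For every $x_0$, $h_0$ and $v>0$, almost surely $\limsup_k\|x_k\|^{1/k}>1$.*

## 4. Lower Bound Analysis

Fix a quadratic instance with $\eta\lambda_1<2$ and $d_{\rm eff}(\gamma)\ge36b$. Work in an eigenbasis of $H$, and put $\tau=6b/d\le1/6$. For each $j$, define

$$
\ell_j=\eta\lambda_j,\quad r_j=1-\ell_j,\quad a_j=\frac{\ell_j}{p+q\ell_j},\quad B_j=\frac{\tau(1-qa_j)}{\tau+(1-\tau)a_j},\quad c_j=\frac{a_j}{\tau+(1-\tau)a_j}.
$$

Set

$$
B=\operatorname{diag}(B_j),\qquad\phi=\tau y+(1-\tau)Bs,\qquad Q(s)=\sum_j\frac{pc_j^2}{1-r_j^2}s_j^2.
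$$

The vector $\phi$ is a discounted average of the present and expected future snapshot gradients. Its horizon $1/\tau$ is comparable to the number of epochs needed to see $d$ directions. Our Lyapunov function is

$$
\begin{aligned}
V&=\|h-\phi\|^2+\tau(1-\tau)\Big(\|y-Bs\|^2+\tfrac12Q(s)\Big)\\
&=\tau\|e\|^2+(1-\tau)\|h-Bs\|^2+\tfrac12\tau(1-\tau)Q(s).
\end{aligned}\tag{6}
$$

The two expressions agree because $h-\phi=\tau(h-y)+(1-\tau)(h-Bs)$. The second shows that $V$ is positive definite in $(s,y,h)$.

In the next three statements, expectations are over one epoch of (5). The first lemma limits what any tracker can gain.

**Lemma 4.1.** *We have*

$$
\mathbb E\|(I-P)(h-\phi^+)\|^2\ge\Big(1-\frac{5\tau}6\Big)\|h-Bs\|^2-2\tau\|e\|^2.
$$

The second shows how much noise the tracking error feeds back into the iterate.

**Lemma 4.2.** *With $\theta_0=\min_j(1-r_j^2)>0$,*

$$
\mathbb E\big[\|y^+-Bs^+\|^2+Q(s^+)\big]\ge Q(s)+8\|e\|^2,\qquad\mathbb E\|y^+-Bs^+\|^2\ge\theta_0Q(s).
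$$

Let $\underline V^+$ be the first line of (6) at the next state, with $\|h^+-\phi^+\|^2$ replaced by $\|(I-P)(h-\phi^+)\|^2$. It does not depend on the choice of $h^+$.

**Corollary 4.3.** *We have $V^+\ge\underline V^+$ and $\mathbb E\underline V^+\ge(1+\theta)V$, where $\theta=\min\{\tau/6,\theta_0\}$.*

Passing from epochs to iterations gives the main result.

**Theorem 4.4.** *Run Algorithm 1 on any quadratic instance, with any tracker, any $h_0$ and $v$, and $x_0\ne x^*$. If $\eta\lambda_1<2$ and $d_{\rm eff}(\eta/p)\ge36b$, then*

$$
\limsup_{k\to\infty}\big(\mathbb E\|x_k-x^*\|^2\big)^{1/k}>1.
$$

Stability thus limits $\gamma$, while (4) limits the progress made for a given $\gamma$.

**Corollary 4.5.** *Consider a quadratic instance and $b\le d/144$. Suppose that the first and last eigencoordinates of $x_0-x^*$ have magnitude at least $\delta>0$. Any version of Algorithm 1 that reaches accuracy $\epsilon<\delta^2$ has cost at least*

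$$
\frac{n\,T(72b)}{288\,\lambda_d}\log\frac{\delta^2}{\epsilon}.
$$

*The parameters and the tracker may depend on the instance and on $\epsilon$. For $H_i=\operatorname{diag}(L,\dots,L,\mu)$, the bound is $\Omega\big(nd\kappa\log(\delta^2/\epsilon)\big)$.*

This exceeds the reported complexity by a factor of order $\min\{n,\kappa\}$. Within the class, beating the order $nd\kappa$ requires $\Omega(d)$ directions per snapshot, which is the expense ZPDVR was designed to avoid.

## 5. Matching Upper Bounds

The constant tracker $h_k=\nabla f(x^*)$ already meets the threshold up to a constant. On a quadratic instance it is available, because it equals $-\nabla\psi$.

**Theorem 5.1.** *On a quadratic instance, let $h_k\equiv\nabla f(x^*)$, $\eta\le1/(48\kappa\operatorname{tr}H)$ and $d_{\rm eff}(\eta/p)\le b/160$. Then, for some $C$ independent of $k$ and $v$,*

$$
\mathbb E\|x_k-x^*\|^2\le C\big(1-\tfrac14\min\{p,\eta\lambda_d\}\big)^k+O(v^2).
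$$

For $b\le d$, choose $\gamma$ with $d_{\rm eff}(\gamma)=b/160$, and set $p=1/(nb)$. The step size condition holds once $n\ge48\gamma\kappa\operatorname{tr}H/b$. Since $d_{\rm eff}(\gamma)\le b/320+\gamma T(b/320)$, the cost as $\epsilon\to0$ is

$$
O\Big(\frac{n\,T(b/320)}{\lambda_d}\log\frac1\epsilon\Big).
$$

For large $n$, this matches Corollary 4.5 on every spectrum, up to constant factors in the cost and in $b$.

Next we give a valid guarantee for ZPDVR on the full composite class.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, on every instance of (1), ZPDVR with $\eta\le cp/(dL)$ satisfies*

$$
\mathbb E\|x_k-x^*\|^2\le\Big(1-\frac{\eta\mu}2\Big)^k\Big(2\|x_0-x^*\|^2+\frac{\|h_0-\nabla f(x^*)\|^2}{L^2}\Big)+O(v^2).
$$

Take $p=1/n$ and $\eta=c/(ndL)$. Together with Corollary 4.5, this shows that **optimally tuned ZPDVR has worst-case complexity $\Theta(nd\kappa\log\frac1\epsilon)$** for $d\ge144$.

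Finally, the averaging rule (2) does support the reported rate if the inexpensive differences also update $h$ and the saved correction is dropped.

> **Algorithm 2: Recursive tracker**
>
> **Input:** $x_0$, $h_0$, $\eta$, $p$. For $k=0,1,\dots$:
>
> 1. Set $x_{k+1}=\operatorname{prox}_{\eta\psi}(x_k-\eta h_k)$.
> 2. Draw a uniform $i$ and a Gaussian $u$. Set $h'=h_k+\hat\nabla f_i(x_{k+1},u)-\hat\nabla f_i(x_k,u)$.
> 3. With probability $p$, draw a new Gaussian $u'$ and set $h_{k+1}=h'+\rho\big(\hat\nabla f(x_{k+1},u')-u'u'^\top h'\big)$. Otherwise set $h_{k+1}=h'$.

**Theorem 5.3.** *Let $p=1/n$ and $\eta=1/(6(d+2)L)$. On every instance of (1), Algorithm 2 uses $O(1)$ expected queries per iteration and satisfies*

$$
\mathbb EF(x_k)-F(x^*)\le C\Big(1-\frac{c}{d(n+\kappa)}\Big)^k+O(v^2),
$$

*where $c>0$ is absolute and $C$ is independent of $k$ and $v$.*

## 6. Conclusion

A snapshot measured in $b$ Gaussian directions can be reused only until about $b$ eigendirections of the Hessian have relaxed. No tracker confined to the snapshot directions improves this threshold by more than a constant. The complexity of ZPDVR is therefore $\Theta(nd\kappa\log\frac1\epsilon)$, while a tracker that follows the iterate recovers additive dependence on $n$ and $\kappa$. We have not optimized the constants, and our lower bound does not cover momentum or time-varying step sizes.

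## References

- Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- Chen, Y., Orvieto, A., and Lucchi, A. An accelerated DFO algorithm for finite-sum convex functions. arXiv:2007.03311, 2020.
- Condat, L. and Richtárik, P. Convergence analysis of the probabilistic gradient estimator algorithm for weakly convex finite-sum optimization. Preprint, 2025.
- Dereziński, M. and Rebrova, E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024.
- Di, H., Ye, H., Zhang, Y., Chang, X., Dai, G., and Tsang, I. W. Double variance reduction: A smoothing trick for composite optimization problems without first-order gradient. *ICML*, 2024. arXiv:2405.17761.
- Gautam, T., Park, Y., Zhou, H., Raman, P., and Ha, W. Variance-reduced zeroth-order methods for fine-tuning language models. arXiv:2404.08080, 2024.
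- Guillaume, K. and Chhor, J. Critical batch size and the single-sample rule for zeroth-order SGD under interpolation. arXiv:2612.24408, 2026.
- Hanzely, F., Mishchenko, K., and Richtárik, P. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.
- Ji, K., Wang, Z., Zhou, Y., and Liang, Y. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Kovalev, D., Horváth, S., and Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.
- Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- Liu, L., Cheng, M., Hsieh, C.-J., and Tao, D. Stochastic zeroth-order optimization via variance reduction method. arXiv:1805.11811, 2018.
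- Liu, S., Kailkhura, B., Chen, P.-Y., Ting, P., Chang, S., and Amini, L. Zeroth-order stochastic variance reduction for nonconvex optimization. *NeurIPS*, 2018.
- Nesterov, Y. *Lectures on Convex Optimization*. Springer, 2018.
- Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Song, M., Zhang, L., Li, B., He, N., Muehlebach, M., and Oh, S. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
- Wu, W., et al. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.
- Zhang, S. and Tang, Y. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056, 2026.
- Zhang, S. and Tang, Y. ZO-AIVR: Zeroth-order accelerated incremental variance reduction for composite finite-sum optimization. arXiv:2612.50096, 2027.

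## A. Some Useful Lemmas

**Lemma A.1 (Gaussian moments).** *For $u\sim\mathcal N(0,I_d)$, we have $\mathbb E(uu^\top)^2=(d+2)I$ and $\mathbb E\|u\|^{2k}=d(d+2)\cdots(d+2k-2)$. For fixed $z$, in any orthonormal basis,*

$$
\mathbb E\big((M-I)z\big)_j^2=\frac{\|z\|^2+z_j^2}{b}.
$$

These identities follow from Isserlis' formula.

**Lemma A.2.** *If $\pi=2b/d\le1$, then $\mathbb EP=\pi I$ and $\mathbb E[M\mid P]=P/\pi$.*

*Proof.* Rotation invariance gives the first identity. Given $P$, the law of $M$ is invariant under orthogonal maps of the range of $P$, so its mean is a multiple of $P$. The lengths $\|u^l\|$ are independent of $P$, so this mean has trace $d$. ∎

**Lemma A.3.** *Suppose $\nabla f(0)=0$, and let $D(x)=f(x)-f(0)$. Then*

$$
\|\nabla f(x)\|^2\le\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(0)\|^2\le2LD(x),\qquad D(x)\le2D(x')+L\|x-x'\|^2,
$$

$$
\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle,
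$$

$$
\|\hat\nabla f_i(x,u)-uu^\top\nabla f_i(x)\|\le\frac{Lv}2\|u\|^3.
$$

These follow from Theorem 2.1.5 of Nesterov (2018), with Young's inequality for the bound on $D(x)$.

## B. Missing Proofs

Auxiliary symbols introduced inside a proof are local to it.

**Proof of Lemma 3.2.** Let $\mathcal G$ be the conditioning $\sigma$-field. The pair $(i,u_k)$ is independent of $(\mathcal G,x_k,w_k)$, so $\mathbb E[\nu_k\mid\mathcal G]=0$. This is the only property of $\nu_k$ we use, which justifies the last sentence of Remark 3.1. Given $\mathcal G$, each $u^l$ has a uniform sign, so $\mathbb E[\omega\mid\mathcal G]=0$.

The matrices $M,P$ and the epoch boundaries are $\mathcal G$-measurable. Thus (3) gives

$$
H\bar x_{k+1}+\xi=R(H\bar x_k+\xi)
$$

within an epoch. The linear constraint $(I-P)(h_{k+1}-h_k)=0$ also survives conditioning. This proves (5).

The coins and directions of the current and later epochs are independent of everything drawn earlier. They therefore do not affect the conditional mean of the starting state. ∎

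**Proof of Proposition 3.3.** By (4), $\mathbb Ex_k=\mathbb Ew_k=0$. Let $\chi_k=\mathbb E[Mx_k]$, where $M$ is the matrix in use at iteration $k$. Multiply (3) by $M$ and use $\mathbb E[M^2-M]=(d+1)I$. On heads, the next matrix is fresh and contributes $\mathbb Ex_{k+1}=0$. Terms containing $v$ are odd in the saved direction and have mean zero. Together with (2), this gives

$$
\begin{pmatrix}\mathbb Eh_{k+1}\\\chi_{k+1}\end{pmatrix}=A\begin{pmatrix}\mathbb Eh_k\\\chi_k\end{pmatrix},\qquad A=\begin{pmatrix}1-p\rho&p\rho\\q\eta(d+1)&q(1-\eta)\end{pmatrix},\qquad\chi_0=0.
$$

The entries of $A$ are positive, and $\det(I-A)=p\rho(p-q\eta d)$. This determinant is negative because $(n-1)d\ge104d>40d+63$. The Perron eigenvalue of $A$ therefore exceeds $1$, and $\mathbb Eh_k=(A^k)_{11}h_0$ grows exponentially. ∎

**Proof of Theorem 3.5.** Consider an epoch that starts from an arbitrary state $(x,w,h)$, with saved direction $u$ and length $N+1$. Put

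$$
\delta_0=x-w,\qquad e=w-h,\qquad t=u^\top e+\tfrac v2\|u\|^2,\qquad r=1-\eta.
$$

Then $\tilde g=h+tu$, the displacements from $w$ obey $\delta_{j+1}=(I-\eta u_ju_j^\top)\delta_j-\eta\tilde g$, and

$$
h^+=h+\rho(t+u^\top\delta_N)u,\qquad e^+=e+\delta_N-(h^+-h),\qquad\delta_0^+=\delta_{N+1}-\delta_N.
$$

Define $Y=\|h\|+\|\delta_0\|$, $Z=\sqrt d(\|e\|+vd)$ and $X=Y+Z$. All $O_P$ and $o(1)$ estimates below are as $d\to\infty$, uniformly in the state and in $v$. We write $\asymp_P$ when $O_P$ holds in both directions.

*Step 1: the inner noise.* We have $t/(\|e\|+vd)=\lambda\zeta+(1-\lambda)/2+o_P(1)$, where $\zeta$ is standard normal and $\lambda\in[0,1]$. Hence $\|tu\|\asymp_PZ$, and $\Lambda:=\|\delta_0\|+\|\tilde g\|=O_P(X)$.

Condition on $u$ and $N$. The mean of $\delta_j$ is $r^j\delta_0-(1-r^j)\tilde g$, which has norm at most $\Lambda$. The centered part $\epsilon_j$ satisfies

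$$
\epsilon_{j+1}=r\epsilon_j-\eta(u_ju_j^\top-I)\delta_j.
$$

Lemma A.1 and $\eta(d+1)\le1/40$ give $\mathbb E\|\epsilon_j\|^2\le\Lambda^2$ by induction. For a unit vector $\vartheta$ determined by $(u,N)$, the same lemma gives

$$
\mathbb E(\vartheta^\top\epsilon_{j+1})^2\le r^2\mathbb E(\vartheta^\top\epsilon_j)^2+4\eta^2\Lambda^2,
$$

so $\mathbb E(\vartheta^\top\epsilon_j)^2\le4\eta\Lambda^2$. Consequently $\|\delta_N\|+\|\delta_{N+1}\|=O_P(X)$, and

$$
\vartheta^\top\delta_N=\vartheta^\top\big(z-(1-r^N)tu\big)+O_P(X/\sqrt d),\qquad z=r^N\delta_0-(1-r^N)h.\tag{7}
$$

The vector $z$ is independent of $u$. Since $n=d$, the variable $r^N$ converges in law to $\exp(-E/40)$, with $E$ standard exponential. This law is continuous, so $1-r^N\asymp_P1$. For $Y>0$, the inequality $\|z\|\ge Y\big|r^N-\|h\|/Y\big|$ also gives $\|z\|\asymp_PY$.

*Step 2: growth within two epochs.* Take $\vartheta=u/\|u\|$ in (7). Since $\vartheta^\top z=O_P(Y/\sqrt d)$,

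$$
\|h^+-h\|=(1-r^N)\rho\|u\|^2\|tu\|+O_P(X/\sqrt d).\tag{8}
$$

The first term is $\asymp_PZ$. In particular, $Y^+=O_P(X)$.

Next take $\vartheta=z/\|z\|$, or any fixed unit vector if $z=0$. We have $\vartheta^\top u=O_P(1)$, and $h^+-h$ is parallel to $u$. Hence

$$
\|e^+\|\ge\|z\|-O_P(X/\sqrt d).\tag{9}
$$

Call a state *excited* if $Z\ge d^{1/5}Y$. Each of the following holds with probability $1-o(1)$.

- From an excited state, (8) gives $\|h^+\|\ge d^{-1/30}Z\ge d^{1/6}\|h\|$.
- From any other state, $X\le2d^{1/5}Y$. Then $Y^+\le d^{1/4}Y$, and (9) gives $Z^+\ge d^{9/20}Y$. The next state is therefore excited, and the following epoch gives $\|h^{++}\|\ge d^{-1/30}Z^+\ge d^{1/6}\|h\|$.

Group the epochs into rounds of length one or two accordingly. For large $d$, each round multiplies $\|h\|$ by at least $d^{1/6}$ with conditional probability at least $1/2$. Since $Z>0$, a successful round also makes $h$ nonzero.

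*Step 3: unsuccessful rounds.* In every epoch, $\|h^+\|\ge\|(I-uu^\top/\|u\|^2)h\|$. Once $h\ne0$, the right side equals $\sqrt{1-\beta}\,\|h\|$, where the variables $\beta\sim\operatorname{Beta}(\frac12,\frac{d-1}2)$ are independent across epochs. Moreover,

$$
\mathbb E[-\log(1-\beta)]\le\mathbb E\frac\beta{1-\beta}=\frac1{d-3}.
$$

Let $h_{(j)},w_{(j)}$ be the values after $j$ epochs. Apply Azuma's inequality to the successes and the strong law to the losses. Almost surely,

$$
\liminf_j\frac1j\log\|h_{(j)}\|\ge\frac{\log d}{24}-\frac1{d-3}>\log2.
$$

On the other hand,

$$
\|h^+\|\le(1+\rho\|u\|^2)\|h\|+\rho\|u\|^2\|w^+\|+\rho v\|u\|^3,
$$

and $\mathbb E\log(1+\rho\|u\|^2)\le\log2$. If $w_{(j)}$ grew subexponentially, the growth exponent of $h_{(j)}$ would be at most $\log2$. Thus $\limsup_j\|w_{(j)}\|^{1/j}>1$. Each $w_{(j)}$ is an iterate whose index is almost surely asymptotic to $nj$, which proves the theorem. ∎

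**Proof of Lemma 4.1.** In each coordinate, with $j$ suppressed, the geometric law gives

$$
\mathbb Er^{m-1}=\frac p{p+q\ell}=1-qa>0,\qquad\mathbb Er^m=r(1-qa)=1-a.
$$

The definitions of $B$ and $c$ then give

$$
\tau(1-qa)+(1-\tau)B(1-a)=B,\qquad1-Br=c,\qquad1-B=c(1-\tau p).\tag{10}
$$

In particular, $0<B_j<1$. By (5) and (10), averaging over $m$ alone yields

$$
\mathbb E_m\phi^+=Bs-A\xi,\qquad A=\tau(I-B),\qquad0\preceq A\preceq\tau I.
$$

Let $\zeta=h-Bs$ and $\pi=2b/d=\tau/3$. Jensen's inequality and $\mathbb E\xi=0$ give

$$
\begin{aligned}
\mathbb E\|(I-P)(h-\phi^+)\|^2&\ge\mathbb E\|(I-P)(\zeta+A\xi)\|^2\\
&\ge(1-\pi)\|\zeta\|^2-2\zeta^\top\mathbb E[PA(M-I)]e.
\end{aligned}
$$

By Lemma A.2,

$$
\mathbb E[PA(M-I)]=\pi^{-1}\mathbb E[PAP]-\pi A.
$$

Both matrices on the right lie between $0$ and $\tau I$, so their difference has norm at most $\tau$. The claim follows from $2\tau\|\zeta\|\|e\|\le\frac\tau2\|\zeta\|^2+2\tau\|e\|^2$. ∎

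**Proof of Lemma 4.2.** By (5) and (10), in each coordinate,

$$
y^+-Bs^+=c\big[r^{m-1}s+(r^{m-1}-1+\tau p)\xi\big],\qquad s^+=r^ms+(r^m-1)\xi.
$$

The variable $\xi$ is centered and independent of $m$, so cross terms vanish. Also $\mathbb Er^{2m-2}=p/(1-qr^2)\ge p$, which proves the second claim.

In the first claim, the coefficient of $c^2s^2$ is

$$
\frac p{1-qr^2}\Big(1+\frac{pr^2}{1-r^2}\Big)=\frac p{1-r^2}.
$$

These terms sum to $Q(s)$. The coefficient of $c^2\mathbb E\xi^2$ is

$$
\Gamma=\mathbb E(r^{m-1}-1+\tau p)^2+\frac{p\,\mathbb E(1-r^m)^2}{1-r^2}\ge(qa-\tau p)^2+\frac a2(1-qa).
$$

Here we used Jensen's inequality, $1-r^2\le2\ell$ and $pa/\ell=1-qa$.

Let $\alpha=\ell/(p+\ell)\le\min\{1,a\}$ and $z=qa-\tau p$. Then

$$
\Gamma\ge\alpha\Big(z^2-\frac z2+\frac12-\frac{\tau p}2\Big)\ge\alpha\Big(-\frac1{16}+\frac12-\frac1{12}\Big)\ge\frac\alpha3.
$$

Moreover, $c\ge\alpha/(\alpha+\tau)$, so $c^2\alpha\ge\alpha-2\tau$. Since $\sum_j\alpha_j=d_{\rm eff}(\gamma)$, Lemma A.1 gives

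$$
\sum_jc_j^2\Gamma_j\,\mathbb E\xi_j^2\ge\frac{d_{\rm eff}(\gamma)-12b}{3b}\|e\|^2\ge8\|e\|^2.\qquad∎
$$

**Proof of Corollary 4.3.** The inequality $V^+\ge\underline V^+$ follows from the last identity in (5). Average the two bounds of Lemma 4.2, multiply by $\tau(1-\tau)$, and add Lemma 4.1. This gives

$$
\mathbb E\underline V^+\ge\Big(1-\frac{5\tau}6\Big)\|h-Bs\|^2+(2-4\tau)\tau\|e\|^2+(1+\theta_0)\frac{\tau(1-\tau)}2Q(s).
$$

Compare with the second line of (6), using $2-4\tau\ge4/3$ and $1-5\tau/6\ge(1+\tau/6)(1-\tau)$. ∎

**Proof of Theorem 4.4.** Since $\|R\|<1$ and $V$ is positive definite, there is a constant $C_0$ such that $\mathbb E[\underline V^+\mid m]\le C_0V$ for every $m$ and every state. Choose $z\in(0,1)$ with $C_0(1-\mathbb Ez^m)\le\theta$. Corollary 4.3 gives

$$
\mathbb E[z^mV^+]\ge\mathbb E\underline V^+-\mathbb E[(1-z^m)\underline V^+]\ge V.
$$

Let epoch $t$ start at iteration $k_t$, with Lyapunov value $V_t$. By induction, $\mathbb E[z^{k_t}V_t]\ge V_0>0$. Hence

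$$
\sum_t\mathbb E[z^{k_t}V_t]=\infty.\tag{11}
$$

Write $s_k=H\bar x_k$. If an epoch starts at $k\ge1$, then $s=s_k$, $y=s_{k-1}$ and $s_{k+1}=Rs-\eta H\xi$. By Lemma A.1, the conditional second moment of $s_{k+1}$ is at least $\eta^2\lambda_1^2\|e\|^2/b$. As $V$ is a quadratic form in $(s,y,e)$, there is a constant $C_1$ such that

$$
\sum_t\mathbb E[V_t\mathbf 1_{k_t=k}]\le C_1\,\mathbb E\big(\|s_{k-1}\|^2+\|s_k\|^2+\|s_{k+1}\|^2\big).
$$

Jensen's inequality gives $\mathbb E\|s_k\|^2\le\lambda_1^2\mathbb E\|x_k\|^2$. Thus (11) implies $\sum_kz^k\mathbb E\|x_k\|^2=\infty$. Each term is finite, so the root test gives $\limsup_k(\mathbb E\|x_k\|^2)^{1/k}\ge1/z$. ∎

**Proof of Corollary 4.5.** Suppose that accuracy $\epsilon$ is reached at iteration $K$. By (4), $\eta\lambda_1<2$. Theorem 4.4 then forces $d_{\rm eff}(\gamma)<36b$.

It follows that $\gamma\lambda_{72b}<1$, since otherwise the first $72b$ summands alone would total at least $36b$. Hence $d_{\rm eff}(\gamma)\ge\gamma T(72b)/2$, and

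$$
\gamma<\frac{72b}{T(72b)}.
$$

The smallest summand of $d_{\rm eff}(\gamma)$ is below $36b/d\le1/4$, so $\eta\lambda_d\le\gamma\lambda_d<1/3$. By (4),

$$
\epsilon\ge\delta^2(1-\eta\lambda_d)^{2K}\ge\delta^2\exp(-4\eta\lambda_dK).
$$

The first $K$ iterations start $1+p(K-1)\ge pK$ epochs in expectation, and each start costs at least $nb$ queries. The cost is therefore at least $\frac{nb}{4\gamma\lambda_d}\log\frac{\delta^2}\epsilon$, which gives the stated bound. For the displayed Hessian, $T(72b)\ge(d/2-1)L$. ∎

**Proof of Theorem 5.1.** After normalization, $h_k=0$. We work with the actual iterates, and put $s_k=Hx_k$, $y_k=Hw_k$ and $\xi_k=(M-I)y_k+\omega$. Then

$$
s_{k+1}=Rs_k-\eta H(\xi_k+\nu_k).
$$

Suppress $k$, and let $S_j=\mathbb Es_j^2$, $S=\sum_jS_j$, $Y=\mathbb E\|y\|^2$, $X_j=\mathbb E\xi_j^2$ and $\chi_j=-\mathbb E[s_j\xi_j]$. On heads the next $\xi$ is conditionally centered, and on tails it is unchanged. Therefore

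$$
S_j^+=r_j^2S_j+2r_j\ell_j\chi_j+\ell_j^2(X_j+\mathbb E\nu_j^2),\qquad\chi_j^+=q(r_j\chi_j+\ell_jX_j),\qquad Y^+=qY+pS.
$$

Here $\nu_j$ denotes the $j$th coordinate of $\nu_k$. Initially $\chi_j=0$, and $\ell_j\le1$, so $\chi_j\ge0$ throughout. Lemma A.1, the oddness of $\omega$, and $\frac1n\sum_iH_i^2\preceq LH\preceq\kappa H^2$ give

$$
X_j\le\frac{2Y}b+O(v^2),\qquad\mathbb E\nu_j^2\le3\kappa\,\mathbb E\|s-y\|^2\le6\kappa(S+Y).
$$

Define

$$
\Phi=\sum_j\frac p{\ell_j}S_j+\sum_j\frac{4p}{1-qr_j}\chi_j+\frac Y2.
$$

Using $1-r_j^2\ge\ell_j$ and $a_j=\ell_j/(1-qr_j)$, we obtain

$$
\frac{\Phi^+-\Phi}p\le-\frac{S+Y}2-2\sum_j\chi_j+\sum_j(\ell_j+4a_j)X_j+\sum_j\ell_j\mathbb E\nu_j^2.
$$

We have $\ell_j\le a_j\le2\ell_j/(p+\ell_j)$. By the hypotheses, the last two sums are at most $Y/8+O(v^2)$ and $(S+Y)/8$, respectively. Since $1-qr_j\ge p$, it follows that

$$
\Phi^+\le\big(1-\tfrac14\min\{p,\ell_d\}\big)\Phi+O(v^2).
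$$

Iterating proves the theorem, because $\Phi$ dominates a fixed multiple of $\mathbb E\|x_k\|^2$. ∎

**Proof of Theorem 5.2.** Here $C$ denotes an absolute constant. After normalization, $\operatorname{prox}_{\eta\psi}(0)=0$.

Define a comparison point $\hat x_k$. It equals $x_k$ at the start of an epoch, and within the epoch $\hat x_{k+1}=\operatorname{prox}_{\eta\psi}(\hat x_k)$. The saved direction $u$ is independent of $(\hat x_k,w_k,h_k)$. Put $W=(1+\rho\|u\|^2)^3$ and

$$
X=\mathbb E\|x_k\|^2,\quad D_x=\mathbb ED(x_k),\quad D_w=\mathbb ED(w_k),\quad N=\mathbb E\|h_k\|^2,\quad Z=\mathbb E\big[W\|x_k-\hat x_k\|^2\big].
$$

Lemma A.3 gives $\mathbb ED(\hat x_k)\le2D_x+LZ$. Independence and $\mathbb EW\le C$ then give $\mathbb E[WD(x_k)]\le C(D_x+LZ)$.

Let $\xi=(uu^\top-I)(\nabla f(w_k)-h_k)$ and $S=L(D_x+D_w+LZ)+N$. For fixed $z$, we have $\mathbb E[W\|uu^\top z\|^2]\le Cd\|z\|^2$. Lemmas A.1 and A.3 thus yield

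$$
\mathbb E\|\xi\|^2+\mathbb E\big[W\|g_k\|^2\big]\le CdS+O(v^2).\tag{12}
$$

*The iterate.* Given the past, including $u$, the mean of $g_k$ is $\nabla f(x_k)+\xi$ plus an error with second moment $O(v^2)$. Since $\mathbb E\langle\xi,\hat x_k\rangle=0$,

$$
2\eta\,|\mathbb E\langle\xi,x_k\rangle|\le pZ+p\gamma^2\mathbb E\|\xi\|^2.
$$

Now use nonexpansiveness of the proximal map, the bound $\langle\nabla f(x),x\rangle\ge D(x)+\frac\mu2\|x\|^2$, and Young's inequality for the finite-difference error. With (12), they give

$$
X^+\le(1-\eta\mu/2)X-2p\gamma D_x+pZ+Cp\gamma^2dS+O(v^2).
$$

*The comparison point and the snapshot.* On heads, $x-\hat x$ resets to zero. On tails, $W$ is unchanged and $\|x-\hat x\|$ increases by at most $\eta\|g_k\|$. Young's inequality with parameter $p/2$ gives

$$
Z^+\le(1-p/2)Z+Cp\gamma^2dS+O(v^2).
$$

Also, $D_w^+=qD_w+pD_x$.

*The tracker.* On heads, $h^+=h+\rho(t-u^\top h)u$, where $t=(f(x_k+vu)-f(x_k))/v$. Expanding the square and applying Young's inequality gives

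$$
\|h^+\|^2\le\|h\|^2-\big(\tfrac32\rho-\rho^2\|u\|^2\big)(u^\top h)^2+2\rho(1+\rho\|u\|^2)^2t^2.
$$

Moreover,

$$
|t|\le|u^\top\nabla f(\hat x_k)|+L\|u\|\|x_k-\hat x_k\|+\tfrac{Lv}2\|u\|^2.
$$

Taking expectations, we obtain

$$
N^+\le(1-p\rho/2)N+Cp(\rho LD_x+L^2Z)+O(v^2).
$$

*Combining the bounds.* Let $\sigma=\gamma dL\le c$, $\beta=\sigma^{3/2}/L^2$ and $\Psi=X+4Z+\gamma D_w+\beta N$. The four recursions give

$$
\Psi^+-\Psi\le-\frac{\eta\mu}2X-p(1-C\sqrt\sigma)\Big(\gamma D_x+\gamma D_w+Z+\frac{\beta\rho}2N\Big)+O(v^2).
$$

Since $\eta\mu\le\sigma p/d$, a sufficiently small $c$ gives $\Psi^+\le(1-\eta\mu/2)\Psi+O(v^2)$. Initially $Z=0$, $\gamma D_w\le\|x_0\|^2$ and $\beta\le L^{-2}$, which proves the stated bound. ∎

**Proof of Theorem 5.3.** Condition on $(x_k,h_k)$, and first analyze one step with exact directional derivatives. Put

$$
G=\frac{x_k-x_{k+1}}\eta,\quad e=h_k-\nabla f(x_k),\quad\Delta=\nabla f(x_{k+1})-\nabla f(x_k),\quad A=-\langle\Delta,G\rangle\ge0.
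$$

The increment $\delta=h'-h_k$ has mean $\Delta$. Lemmas A.1 and A.3 give $\|\Delta\|^2\le\mathbb E\|\delta\|^2\le A/6$. Thus $e'=e+\delta-\Delta$ satisfies $\mathbb E\|e'\|^2\le\|e\|^2+A/6$.

Let $J=\rho u'u'^\top$ if the full pass is made, and $J=0$ otherwise. Then $\mathbb EJ=\mathbb EJ^2=\pi I$, where $\pi=p\rho\le1/3$. Since $e^+=(I-J)e'$,

$$
\mathbb E\|e^+\|^2=(1-\pi)\mathbb E\|e'\|^2.
$$

Nonexpansiveness gives $\|G^+\|\le\|G+\delta-Je'\|$. Since $\mathbb E\langle G+\delta,e'\rangle\ge\langle G+\Delta,e\rangle$, we obtain

$$
\mathbb E\|G^+\|^2\le\|G\|^2-\tfrac{11}6A-2\pi\langle G+\Delta,e\rangle+\pi\mathbb E\|e'\|^2.
$$

By proximal optimality, $G+\Delta-e\in\partial F(x_{k+1})$. Also $\|G+\Delta\|\le\|G\|$. Convexity and strong convexity therefore give

$$
F(x_{k+1})\le F(x_k)-\eta\big(\|G\|^2-\langle G,e\rangle-A\big),\qquad F(x_{k+1})-F(x^*)\le\frac{\|G\|^2+\|e\|^2}\mu.\tag{13}
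$$

Let $U=\frac{2\pi}\eta(F(x_k)-F(x^*))$ and $Y=\|G\|^2+2\|e\|^2$. When we add the bounds, the terms $\langle G,e\rangle$ cancel. We bound the remaining cross term by $-2\pi\langle\Delta,e\rangle\le\frac\pi2\|e\|^2+\frac\pi3A$. The total coefficient of $A$ is then at most $\frac{7\pi}3-\frac32<0$. Hence

$$
\mathbb E[U^++Y^+]\le U+Y-\frac\pi2\big(\|G\|^2+\|e\|^2\big).
$$

Apply the second inequality in (13) to half of the last term. This gives

$$
\mathbb E\big[(1+\eta\mu/8)U^++Y^+\big]\le U+(1-\pi/8)Y.
$$

So $\Psi=(1+\eta\mu/8)U+Y$ contracts in expectation by a factor $1-\theta$, with $\theta=\Omega\big(1/(d(n+\kappa))\big)$.

With finite differences, the same state produces the same $x_{k+1}$. By Lemma A.3, $h_{k+1}$ changes by a vector with second moment $O(v^2)$, uniformly in the state. Each of $G^+$ and $e^+$ changes by at most the norm of that vector. Young's inequality gives $\mathbb E\Psi^+\le(1-\theta/2)\Psi+O(v^2)$, and iterating completes the proof. ∎
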